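# When Does Differential Privacy Imply Generalization? A Characterization for Every Loss and Data Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much an $\varepsilon$-differentially private algorithm can overfit a given learning problem. The answer is governed by one functional of the loss class. One approximates the class in $L_1$, and pays $\varepsilon$ times the approximation error plus $1/\sqrt n$ times the Gaussian width of the approximation.

- *Upper bound.* For $\varepsilon\le1$, this functional bounds the expected generalization error of every private algorithm. The loss needs only a bounded first moment, and uniform convergence may fail.
- *Lower bounds.* For classification, the bound is tight up to universal constants for every hypothesis class, distribution, sample size, and $\varepsilon\le1$. For arbitrary losses, it is tight up to a factor $\log(2+n\varepsilon^2)$.
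- *Fixed privacy parameter.* The worst-case error of private algorithms vanishes if and only if the centered loss class is totally bounded in $L_1$. It is $O(1/\sqrt n)$ if and only if the class has a finite Gaussian width.

The last result answers a question of Rodríguez-Gálvez, Thobaben, and Skoglund.

**Keywords:** Generalization, Differential Privacy, Gaussian Width

## 1 Introduction

Algorithms that learn from sensitive records are often required to be differentially private (DP) [2]. Their privacy parameter is usually fixed in advance and does not shrink as more data arrive. Hence, it is important to know when a fixed level of privacy prevents overfitting, and at which rate.

### 1.1 Background

For losses in $[0,1]$, an $\varepsilon$-DP algorithm has an expected generalization error of at most $e^\varepsilon-1$, and similar bounds hold with high probability [3, 4, 5]. These bounds do not vanish with the number of samples $n$. Bounds that do vanish are known for finite instance spaces [7, 8], but there every algorithm generalizes, private or not.

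Rodríguez-Gálvez, Thobaben, and Skoglund [1, Chapter 7] close their monograph by asking under which conditions a fixed privacy parameter gives vanishing guarantees, and in which situations this is impossible.

### 1.2 Overview of the Manuscript

Section 2 defines the largest expected generalization error $\Gamma_{n,\varepsilon}$ of an $\varepsilon$-DP algorithm and a geometric functional $K_{n,\varepsilon}$. Section 3 shows that $\Gamma_{n,\varepsilon}\le CK_{n,\varepsilon}$. Section 4 reverses this inequality, up to a constant for classification and up to a logarithm in general. Section 5 gives necessary and sufficient conditions for generalization with a fixed $\varepsilon$. It includes a problem where empirical risk minimization has an error close to $1$ for every $n$, while all $\varepsilon$-DP algorithms have an error in $O(1/\sqrt n)$. Sections 6 and 7 discuss related work and what remains open.

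## 2 Preliminaries

### 2.1 The Learning Problem

The instance space $\mathcal Z$ and the hypothesis space $\mathcal W$ are standard Borel, and the loss $\ell:\mathcal W\times\mathcal Z\to\mathbb R$ is measurable. The training set $S=(Z_1,\dots,Z_n)$ is i.i.d. with distribution $P$. We write $Pg=\int g\,\mathrm dP$, and norms and inner products refer to $P$. The *centered loss* and the generalization error of a hypothesis $w$ are
$$f_w:=P\ell(w,\cdot)-\ell(w,\cdot),\qquad \mathrm{gen}(w,S)=\frac1n\sum_{i=1}^nf_w(Z_i).$$
Let $\mathcal F:=\{f_w:w\in\mathcal W\}$. Our only standing assumption is that each $\ell(w,\cdot)$ is integrable and that $\mathcal F$ is bounded in $L_1$.

An algorithm, that is, a Markov kernel $\mathbb P_W^S$, is $(\varepsilon,\delta)$-DP if $\mathbb P_W^{S=s}[A]\le e^\varepsilon\mathbb P_W^{S=s'}[A]+\delta$ for all events $A$ and all $s,s'$ that differ in one instance. It is $\varepsilon$-DP if $\delta=0$. We study
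$$\Gamma_{n,\varepsilon}:=\sup\big\{\mathbb E[\mathrm{gen}(W,S)]:\ \mathbb P_W^S\text{ is }\varepsilon\text{-DP}\big\}.$$

The letters $c$ and $C$ denote positive universal constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Clipping is denoted by $[x]_s:=\max\{-s,\min\{x,s\}\}$.

### 2.2 Gaussian Width

Let $\gamma$ be the centered Gaussian process on $L_2$ with $\mathbb E[\gamma(g)\gamma(h)]=\langle g,h\rangle$. The *Gaussian width* of a finite set $\mathcal G\subset L_2$ is $\omega(\mathcal G):=\mathbb E[\max_{g\in\mathcal G}\gamma(g)]$. For infinite sets, we take the supremum over finite subsets. The width is translation invariant, so we let $\omega(\mathcal F):=\omega(\mathcal F-f_0)$ for any $f_0\in\mathcal F$, with the value $\infty$ if $\mathcal F-f_0\not\subset L_2$.

We use three standard facts [10, Chapters 7 and 8].

- **(G1)** A set of $M$ points of norm at most $a$ has width at most $a\sqrt{2\log M}$. A $1$-Lipschitz map does not increase the width.
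- **(G2)** *Sudakov's inequality.* A set of $M$ points at pairwise distances at least $a$ has width at least $ca\sqrt{\log M}$.
- **(G3)** *Talagrand's comparison theorem* [9], [10, Section 8.6]. Let $X$ be a random element of $L_2$ with $\mathbb E[e^{\langle g,X\rangle}]\le e^{\sigma^2\|g\|_2^2}$ for all $g$, and let $\mathcal G$ be finite. Then, $\mathbb E[\max_{\mathcal G}\langle g,X\rangle]\le C\sigma\omega(\mathcal G)$. Moreover, with probability at least $1-\beta$,
$$\max_{\mathcal G}|\langle g,X\rangle|\le C\sigma\Big(\omega(\mathcal G)+\max_{\mathcal G}\|g\|_2\sqrt{\log(2/\beta)}\Big).$$

**Definition 1.** For a finite set $\mathcal G\subset L_2$, let $r(\mathcal G):=\sup_{f\in\mathcal F}\min_{g\in\mathcal G}\|f-g\|_1$. Define
$$K_{n,\varepsilon}:=\inf_{\mathcal G\text{ finite}}\Big\{\varepsilon\, r(\mathcal G)+\frac{\omega(\mathcal G)}{\sqrt n}\Big\}.$$

## 3 Generalization Guarantees for Private Algorithms

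In general, the Gaussian width does not control an empirical process, whose increments are not sub-Gaussian with respect to the $L_2$ distance. This section shows that it does control what a private algorithm can exploit.

**Theorem 1.** *Consider an $\varepsilon$-DP algorithm. Then, for every finite $\mathcal G\subset L_2$,*
$$\big|\mathbb E[\mathrm{gen}(W,S)]\big|\le(e^\varepsilon-1)\,r(\mathcal G)+Ce^{\varepsilon/2}\frac{\omega(\mathcal G)}{\sqrt n}.$$
*In particular, $\Gamma_{n,\varepsilon}\le CK_{n,\varepsilon}$ for $\varepsilon\le1$. If $\varepsilon\le 1$ and the loss takes values in $[0,1]$, then for every $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$|\mathrm{gen}(W,S)|\le C\Big(K_{n,\varepsilon}+\sqrt{\frac{\log(2/\beta)}{n}}\Big).$$

The choice $\mathcal G=\{0\}$ gives the familiar bounds of order $\varepsilon$. The algorithm does not need to know $\mathcal G$ or $P$.

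The proof rests on the following lemma. The output of the algorithm shifts the posterior distribution of the instances, and the average shift is both bounded and sub-Gaussian. We write $Z^{i-1}=(Z_1,\dots,Z_{i-1})$.

**Lemma 1.** *Consider an $\varepsilon$-DP algorithm. The conditional distribution of $Z_i$ given $(W,Z^{i-1})$ has a density $\rho_i\in[e^{-\varepsilon},e^\varepsilon]$ with respect to $P$. The random function $X:=\frac1n\sum_i(\rho_i-1)$ satisfies $|X|\le e^\varepsilon-1$ and*
$$\mathbb E\big[e^{n\langle g,X\rangle}\big]\le\exp\big(17e^\varepsilon n\|g\|_2^2\big)\quad\text{for all }g\in L_2.$$

*Proof.* Let $W'$ be the output when $Z_i$ is replaced by an independent copy. By privacy, the distributions of $(W,Z^{i-1},Z_i)$ and $(W',Z^{i-1},Z_i)$ are within a factor $e^\varepsilon$ of each other. The second one is $\mathbb P_{W,Z^{i-1}}\otimes P$. This gives the density and the bound on $|X|$.

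Split $g=g_1+g_2$ with $g_1=g\mathbb 1_{\{|g|\le1\}}$. The large values are controlled by the boundedness of $X$:
$$|\langle g_2,X\rangle|\le e^\varepsilon\|g_2\|_1\le e^\varepsilon\|g\|_2^2.$$
For the small values, $n\langle g_1,X\rangle=A-B$, where
$$A=\sum_i\big(g_1(Z_i)-Pg_1\big),\qquad B=\sum_i\big(g_1(Z_i)-\mathbb E[g_1(Z_i)\mid W,Z^{i-1}]\big).$$
Each sum is a martingale in its own filtration. The increments are bounded by $2$ and have conditional variances of at most $e^\varepsilon\|g\|_2^2$. Since $e^x\le1+x+4x^2$ for $|x|\le4$, both $\mathbb E[e^{2A}]$ and $\mathbb E[e^{-2B}]$ are at most $\exp(16e^\varepsilon n\|g\|_2^2)$. By the Cauchy–Schwarz inequality, so is $\mathbb E[e^{A-B}]$. ∎

*Proof of Theorem 1.* Since $Pf_w=0$ for all $w$,
$$\langle f_W,X\rangle=\frac1n\sum_i\mathbb E[f_W(Z_i)\mid W,Z^{i-1}].\tag{1}$$
Thus, $\mathbb E[\mathrm{gen}(W,S)]=\mathbb E[\langle f_W,X\rangle]$. Moreover,
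$$\pm\langle f_W,X\rangle\le(e^\varepsilon-1)\,r(\mathcal G)+\max_{g\in\mathcal G}\langle g,\pm X\rangle.\tag{2}$$
Applying (G3) to $\pm\sqrt nX$ proves the bound in expectation.

For losses in $[0,1]$, choose a set $\mathcal G$ that attains $K_{n,\varepsilon}$ within $1/\sqrt n$ and clip its elements to $[-1,1]$. This increases neither $r(\mathcal G)$ nor, by (G1), the width. The tail bound in (G3) now controls (2). By (1), the difference $\mathrm{gen}(W,S)-\langle f_W,X\rangle$ is an average of martingale increments bounded by $1$, so the Azuma–Hoeffding inequality completes the proof. ∎

## 4 Tightness of the Guarantees

This section shows that Theorem 1 is tight on each individual problem. Throughout the section, $\varepsilon\le1$, and we abbreviate $\Gamma=\Gamma_{n,\varepsilon}$ and $K=K_{n,\varepsilon}$.

For classification, the infimum in $K$ can be located explicitly. Call a subset of $\mathcal F$ *$r$-separated* if its pairwise $L_1$ distances exceed $r$. Let $M(r)$ be the supremum of the sizes of such subsets, and define
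$$r_\star:=\inf\{r>0:\log M(r)\le n\varepsilon^2r\}.$$

**Theorem 2.** *Consider a loss with values in $\{0,1\}$, and let $\mathcal T$ be any maximal $2r_\star$-separated subset of $\mathcal F$. Then,*
$$\Gamma\asymp K\asymp\varepsilon r_\star+\frac{\omega(\mathcal T)}{\sqrt n}.$$
*Moreover, every $(\varepsilon,\delta)$-DP algorithm satisfies $\mathbb E[\mathrm{gen}(W,S)]\le C\Gamma+4\delta$.*

Hence, the same formula holds for approximate DP whenever $\delta\le\Gamma$. Since $K/\varepsilon$ depends on $n$ and $\varepsilon$ only through $n\varepsilon^2$, so does the order of $\Gamma/\varepsilon$.

**Theorem 3.** *Consider an arbitrary loss. Then,*
$$cK/\log(2+n\varepsilon^2)\le\Gamma\le CK.$$
*If the loss takes values in $[0,1]$, then also $K\le C\,\Gamma\log(2+\varepsilon/\Gamma)$.*

### 4.1 How Much a Gibbs Algorithm Overfits

Take $f_1,\dots,f_M\in\mathcal F$ and measurable *scores* $\varphi_1,\dots,\varphi_M$ with $|\varphi_u|\le s$. Assume that the scores are ordered like the centered losses, that is,
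$$(\varphi_u-\varphi_v)(f_u-f_v)\ge0\quad\text{pointwise, for all }u,v.\tag{3}$$
Fix $0<\lambda\le\varepsilon/(4s)$. For $x\in\mathbb R^M$, let $\pi_x$ be the distribution on $\{1,\dots,M\}$ with $\pi_x(u)\propto e^{\lambda x(u)}$.

Our algorithm is an exponential mechanism [11]. It draws independent uniform signs $\sigma_i$ and forms the vectors
$$\xi_i(u):=\varphi_u(Z_i)-P\varphi_u+\sigma_iP\varphi_u.$$
Then, it samples $U\sim\pi_{\xi_1+\dots+\xi_n}$ and returns a hypothesis with centered loss $f_U$. Changing one instance moves each exponent by at most $2\lambda s\le\varepsilon/2$, so the algorithm is $\varepsilon$-DP.

The vectors $\xi_i$ are centered and bounded by $3s$, and the signs ensure that
$$\mathbb E\big[(\xi_i(u)-\xi_i(v))^2\big]=\|\varphi_u-\varphi_v\|_2^2.\tag{4}$$
We also use that
$$e^{-3/2}\pi_x\le\pi_{x+y}\le e^{3/2}\pi_x\quad\text{whenever }\|y\|_\infty\le3s.\tag{5}$$

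**Lemma 2.** *Let $\pi:=\pi_{\xi_2+\dots+\xi_n}$. Then,*
$$\Gamma\ge\frac\lambda{50}\,\mathbb E\Big[\sum_{u,v}\pi(u)\pi(v)\langle\varphi_u-\varphi_v,f_u-f_v\rangle\Big].$$

*Proof.* For $t\in[0,1]$, let $p_t:=\pi_{x_t}$ with
$$x_t(u)=t\varphi_u(Z_1)-(1-\sigma_1)P\varphi_u+\sum_{i\ge2}\xi_i(u).$$
Differentiating gives
$$\frac{\mathrm d}{\mathrm dt}\sum_up_t(u)f_u(Z_1)=\frac\lambda2\sum_{u,v}p_t(u)p_t(v)\,\big((\varphi_u-\varphi_v)(f_u-f_v)\big)(Z_1).$$
Every summand is non-negative by (3), and $p_t\ge e^{-3/2}\pi$ by (5).

At $t=0$, the sum $\sum_up_t(u)f_u(Z_1)$ has mean zero because $p_0$ is independent of $Z_1$. At $t=1$, its mean is $\mathbb E[f_U(Z_1)]$, which by symmetry is the expected generalization error. Integrate over $t$, take expectations, and use that $\pi$ is independent of $Z_1$ and that $e^{-3}/2\ge1/50$. ∎

The next lemma compares the algorithm with the Gaussian process. It uses Lindeberg's replacement method on the soft maximum, as in [12]. Thanks to (5), each replacement costs a constant factor rather than an additive error.

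**Lemma 3.** *Assume in addition that $|\varphi_u-\varphi_v|\le|f_u-f_v|$ pointwise. Then,*
$$\frac{\omega(\{\varphi_1,\dots,\varphi_M\})}{\sqrt n}\le500\,\Gamma+\frac{16s\log M}{n\varepsilon}.$$

*Proof.* Let $\lambda=\varepsilon/(4s)$. For a distribution $p$ on the indices, let $\bar\varphi_p:=\sum_up(u)\varphi_u$ and
$$D(p):=\sum_up(u)\|\varphi_u-\bar\varphi_p\|_2^2=\frac12\sum_{u,v}p(u)p(v)\|\varphi_u-\varphi_v\|_2^2.$$
Lemma 2 gives $\lambda\mathbb E[D(\pi)]\le25\Gamma$.

Let $\Phi(x):=\lambda^{-1}\log\sum_ue^{\lambda x(u)}$. It satisfies
$$\max_ux(u)\le\Phi(x)\le\sum_u\pi_x(u)x(u)+\frac{\log M}\lambda.\tag{6}$$
The second derivative of $t\mapsto\Phi(x+t\xi_1)$ is $\lambda\mathrm{Var}_{\pi_{x+t\xi_1}}(\xi_1)$, where the variance is over the index. For $t\in[0,1]$, by (5), this is within a factor $5$ of $\lambda\mathrm{Var}_{\pi_x}(\xi_1)$, whose mean is $\lambda D(\pi_x)$ by (4). The first derivative at $t=0$ has mean zero. Integrating twice for a fixed $x$, and once for $x=\xi_2+\dots+\xi_n$, gives respectively
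$$\mathbb E[\Phi(x+\xi_1)]-\Phi(x)\ge\frac{\lambda D(\pi_x)}{10},\qquad\mathbb E[\xi_1(U)]\le5\lambda\mathbb E[D(\pi)]\le125\Gamma.\tag{7}$$

Now consider the Gaussian vector $\zeta(u):=\gamma(\varphi_u)/4$. Subtract the centered variable $\gamma(\bar\varphi_{\pi_x})/4$ from all its coordinates. Jensen's inequality and the bound $e^y\le1+2y$ on $[0,1]$ give
$$\mathbb E[\Phi(x+\zeta)]-\Phi(x)\le\frac1\lambda\log\sum_u\pi_x(u)\exp\Big(\frac{\lambda^2\|\varphi_u-\bar\varphi_{\pi_x}\|_2^2}{32}\Big)\le\frac{\lambda D(\pi_x)}{16}.$$
Hence, $\mathbb E[\Phi(x+\zeta)]\le\mathbb E[\Phi(x+\xi_1)]$ for every $x$. Replacing the $\xi_i$ one at a time by independent copies of $\zeta$, and using (6) and (7), we obtain
$$\frac{\sqrt n}4\,\omega(\{\varphi_u\})\le\mathbb E\Big[\Phi\Big(\sum_i\xi_i\Big)\Big]\le125n\Gamma+\frac{4s\log M}\varepsilon.\qquad∎$$

For two hypotheses, the entropy term can be avoided.

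**Lemma 4.** *Consider $f,f'\in\mathcal F$ and a measurable $h$ with $|h|\le1$ and $h(f-f')\ge0$. Then,*
$$\langle h,f-f'\rangle\le400\,\Gamma\max\{4/\varepsilon,\sqrt n\|h\|_2\}.$$

*Proof.* Apply Lemma 2 with $\varphi_1=h$, $\varphi_2=0$, $s=1$, and $1/\lambda$ equal to the maximum above. The variable $\lambda\sum_{i\ge2}\xi_i(1)$ has a second moment of at most $1$, so it lies in $[-2,2]$ with probability at least $3/4$. On that event, $\pi(1)\pi(2)\ge1/10$. ∎

Clipping is non-decreasing and $1$-Lipschitz. Therefore, clipped losses are valid scores in Lemma 3, whichever center we clip around. This yields a covering estimate.

**Lemma 5.** *Consider $\kappa>\Gamma$, $s>0$, and a measurable function $g$. Then, the set $\{[f-g]_s:f\in\mathcal F\}$ contains a net of $L_2$ radius $C\sqrt{\kappa s/\varepsilon}$ with at most $\exp(n\varepsilon\kappa/s)$ elements.*

*Proof.* Let $H:=n\varepsilon\kappa/s$ and suppose first that $H\ge1$. Take $M=\lfloor e^H\rfloor+1$, so that $H\le\log M\le2H$. If $M$ elements have pairwise distances of at least $a$, then (G2) and Lemma 3 give $ca\sqrt{H/n}\le532\kappa$, that is, $a\le C\sqrt{\kappa s/\varepsilon}$. A maximal separated set at twice this radius is the required net.

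Suppose now that $H<1$, and let $\varphi,\varphi'$ be two elements at distance $a$. Lemma 4 with $h=(\varphi-\varphi')/(2s)$ gives
$$\frac{a^2}{2s}\le400\kappa\max\Big\{\frac4\varepsilon,\frac{\sqrt na}{2s}\Big\}.$$
Thus, $a^2\le C\max\{\kappa s/\varepsilon,n\kappa^2\}=C\kappa s/\varepsilon$, and one element suffices. ∎

### 4.2 Classification: Proof of Theorem 2

Let $\Delta=f-f'$ with $f,f'\in\mathcal F$. Since $\Delta$ is centered and $\Delta(Z_1)-\Delta(Z_1')$ is an integer for independent $Z_1,Z_1'\sim P$,
$$\|\Delta\|_1\le\mathbb E|\Delta(Z_1)-\Delta(Z_1')|\le\mathbb E\big[(\Delta(Z_1)-\Delta(Z_1'))^2\big]=2\|\Delta\|_2^2.$$
Apply Lemma 5 with $s=1$ and $g=0$, in which case clipping has no effect. It covers $\mathcal F$ with at most $e^{n\varepsilon\kappa}$ sets of $L_1$ diameter at most $r:=C\kappa/\varepsilon$, where we take $C\ge1$. Therefore, $\log M(r)\le n\varepsilon\kappa\le n\varepsilon^2r$. Letting $\kappa\downarrow\Gamma$ shows that $\varepsilon r_\star\le C\Gamma$.

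By the definition of $r_\star$, we have $\log|\mathcal T|\le2n\varepsilon^2r_\star$. Lemma 3 with $\varphi_u=f_u$ then gives $\omega(\mathcal T)/\sqrt n\le500\Gamma+32\varepsilon r_\star\le C\Gamma$. Maximality of $\mathcal T$ gives $r(\mathcal T)\le2r_\star$. Together with Theorem 1,
$$c\Gamma\le K\le2\varepsilon r_\star+\frac{\omega(\mathcal T)}{\sqrt n}\le C\Gamma.$$

Consider now an $(\varepsilon,\delta)$-DP algorithm. Write $f_w=t_w+e_w$, where $t_w$ is the first element of $\mathcal T$ within distance $2r_\star$ of $f_w$. Applying (6) to the Gibbs algorithm on $\mathcal T$ with $\lambda=\varepsilon/4$ shows that
$$\mathbb E\Big[\max_{t\in\mathcal T}\frac1n\sum_it(Z_i)\Big]\le\Gamma+\frac{4\log|\mathcal T|}{n\varepsilon}\le C\Gamma.$$
As in the proof of Lemma 1, the distributions $\mathbb P_{W,Z_i}$ and $\mathbb P_W\otimes P$ satisfy the $(\varepsilon,\delta)$ inequality in both directions. The positive and negative parts of $e_w$ are bounded by $2$ and have equal means of at most $r_\star$. Hence,
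$$\mathbb E[e_W(Z_i)]\le(e^\varepsilon-e^{-\varepsilon})r_\star+4\delta\le C\Gamma+4\delta.\qquad∎$$

### 4.3 General Losses: Proof of Theorem 3

We build the set $\mathcal G$ by applying Lemma 5 at decreasing scales, each time around the current approximation. Fix $\kappa>\Gamma$ and $f_0\in\mathcal F$.

**The largest scale.** Let $s_0=n\varepsilon\kappa$. For $f\in\mathcal F$, let $B_0:=\{|f-f_0|>s_0\}$ and $m:=\|(f-f_0)\mathbb 1_{B_0}\|_1$, so that $P(B_0)\le m/s_0$. Lemma 4 with $h=\mathrm{sign}(f-f_0)\mathbb 1_{B_0}$ gives $m\le400\kappa\max\{4/\varepsilon,\sqrt{m/(\varepsilon\kappa)}\}$. Therefore,
$$m\le C\kappa/\varepsilon,\qquad P(B_0)\le C\kappa/(\varepsilon s_0).\tag{8}$$
For losses in $[0,1]$, we may instead take $s_0=2$. Then, $B_0$ is empty and (8) is trivial.

**The construction.** Let $s_k:=2^{-k}s_0$, and let $L\ge0$ be the first index with $s_L\le\kappa/\varepsilon$. Let $a_k:=C\sqrt{\kappa s_k/\varepsilon}$ be the radius from Lemma 5, and fix one net for each center and scale.

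Given $f$, set $g_0:=f_0$ and $g_{k+1}:=g_k+d_k$ for $k<L$. Here, $d_k$ is an element of the net with center $g_k$ and scale $s_k$ such that $\|[f-g_k]_{s_k}-d_k\|_2\le a_k$. In particular, $|d_k|\le s_k$.

Let $B_k:=\{|f-g_k|>s_k\}$. Clipping has no effect outside $B_k$, so
$$\|(f-g_{k+1})\mathbb 1_{B_k^c}\|_2\le a_k.\tag{9}$$
Chebyshev's inequality gives $P(B_{k+1}\setminus B_k)\le4a_k^2/s_k^2$. Summing this geometric sequence and using (8),
$$P(B_k)\le C\kappa/(\varepsilon s_k).\tag{10}$$

**The approximation error.** There are three cases.

- On $B_0$, we have $|f-g_L|\le|f-f_0|+2s_0\le3|f-f_0|$.
- On $B_k\setminus B_{k-1}$, we have $|f-g_L|\le s_{k-1}+\sum_{j\ge k-1}s_j\le6s_k$.
- Outside all the sets $B_k$, we have $|f-g_L|\le s_L\le\kappa/\varepsilon$.

By (8) and (10), it follows that $\|f-g_L\|_1\le C(L+1)\kappa/\varepsilon$.

**The width.** Let $\mathcal D_k$ be the set of values of $d_k$ as $f$ ranges over $\mathcal F$. Then,
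$$\log|\mathcal D_k|\le\sum_{j\le k}\frac{n\varepsilon\kappa}{s_j}\le\frac{2n\varepsilon\kappa}{s_k}.$$
Lemma 3 directly gives $\omega(\mathcal D_0)\le C\kappa\sqrt n$. For $k\ge1$, (9) and (10) give
$$\|d_k\|_2\le a_k+a_{k-1}+s_k\sqrt{P(B_{k-1})}\le C\sqrt{\kappa s_k/\varepsilon},$$
so $\omega(\mathcal D_k)\le C\kappa\sqrt n$ by (G1).

Choose $\tilde f_0\in L_2$ with $\|f_0-\tilde f_0\|_1\le\kappa/\varepsilon$, and let $\mathcal G:=\tilde f_0+\mathcal D_0+\dots+\mathcal D_{L-1}$. The width is additive over sums of sets. Hence,
$$K\le C(L+1)\kappa\le C\kappa\log(2+\varepsilon s_0/\kappa).$$
The two choices of $s_0$ give the two lower bounds as $\kappa\downarrow\Gamma$. The upper bound is Theorem 1. ∎

## 5 Generalization With a Fixed Privacy Parameter

We now answer the question from [1]. The criteria hold for arbitrary losses and lose no logarithmic factor. Let $\chi$ be the infimum of the radii $r$ such that finitely many $L_1$ balls of radius $r$ cover $\mathcal F$. Thus, $\chi=0$ exactly when $\mathcal F$ is totally bounded in $L_1$.

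**Theorem 4.** *Consider an arbitrary loss and a fixed $\varepsilon>0$. Then,*
$$\frac{\min\{\varepsilon,1\}}{20}\,\chi\le\inf_n\Gamma_{n,\varepsilon}\le\limsup_{n\to\infty}\Gamma_{n,\varepsilon}\le(e^\varepsilon-1)\chi\tag{11}$$
*and*
$$\frac{\omega(\mathcal F)}{500}\le\liminf_{n\to\infty}\sqrt n\,\Gamma_{n,\varepsilon}\le\sup_n\sqrt n\,\Gamma_{n,\varepsilon}\le Ce^{\varepsilon/2}\omega(\mathcal F).\tag{12}$$
*Hence, $\Gamma_{n,\varepsilon}\to0$ if and only if $\mathcal F$ is totally bounded in $L_1$, and $\Gamma_{n,\varepsilon}=O(1/\sqrt n)$ if and only if $\omega(\mathcal F)<\infty$.*

Neither criterion depends on $\varepsilon$. Either every fixed privacy parameter guarantees a vanishing error, or some $\varepsilon$-DP algorithm overfits by an amount of order $\min\{\varepsilon,1\}$ at every sample size.

*Proof.* For the upper bound in (11), apply Theorem 1 to a finite cover, whose centers may be taken in the dense subspace $L_2$. The lower bound is proved in Appendix A.

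If $\omega(\mathcal F)<\infty$, then $\mathcal F-f_0$ is totally bounded in $L_2$ by (G2). Translate its finite nets by $L_2$ approximations of $f_0$. This gives sets $\mathcal G$ with $\omega(\mathcal G)\le\omega(\mathcal F)$ and $r(\mathcal G)$ arbitrarily small, so Theorem 1 gives the upper bound in (12).

For the lower bound, we may assume that $\varepsilon\le1$ and that $b:=\liminf_n\sqrt n\,\Gamma_{n,\varepsilon}$ is finite. Letting $n\to\infty$ in Lemma 3 shows that
$$\omega(\{[f-f_0]_s:f\in\mathcal T\})\le500b$$
for every finite $\mathcal T\subset\mathcal F$ and every $s$. Taking $\mathcal T=\{f_0,f\}$ and $s\to\infty$ shows that $f-f_0\in L_2$. Letting $s\to\infty$ for a general $\mathcal T$ then gives $\omega(\mathcal F)\le500b$. ∎

For bounded losses, the first criterion also applies to two other notions considered in [1].

**Corollary 1.** *Consider a loss in $[0,1]$ and fix $\mu,b>0$. The worst-case expected generalization error of $\mu$-Gaussian DP algorithms vanishes if and only if $\mathcal F$ is totally bounded in $L_1$. The same holds for KL-stable algorithms, for which the relative entropy between the outputs on neighbouring training sets is at most $b$.*

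*Proof.* For a small enough $\varepsilon$, both families contain all $\varepsilon$-DP algorithms [13], so necessity follows from (11). Gaussian DP implies KL-stability with $b=\mu^2/2$ [13]. In turn, KL-stability implies that $\mathrm I(W;Z_i)\le b$, by the joint convexity of the relative entropy.

For $r<1$, write $f_w=t_w+e_w$, where $t_w$ lies in a finite subset of $\mathcal F$, $\|e_w\|_1\le r$, and $|e_w|\le2$. The contribution of $t_W$ vanishes as $n\to\infty$, uniformly over the algorithms. The Donsker–Varadhan lemma gives
$$\lambda\,\mathbb E|e_W(Z_i)|\le b+\log(1+re^{2\lambda}/2).$$
With $\lambda=\frac12\log(1/r)$, the contribution of $e_W$ is at most $2(b+1)/\log(1/r)$. Finally, let $r\to0$. ∎

**Example 1 (Privacy without uniform convergence).** We use a classical type of example from empirical process theory [14]. Consider independent events $A_1,A_2,\dots$ with $P(A_k)=1/\log(k+2)$, and let $\ell(k,z)=1-\mathbb 1_{A_k}(z)$.

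For every $n$, the series $\sum_kP(A_k)^n$ diverges. By the Borel–Cantelli lemma, infinitely many of the events contain the whole training set. Thus, an empirical risk minimizer can have a generalization error arbitrarily close to $1$. On the other hand, $\|f_k\|_2^2\le1/\log(k+2)$, so a union bound gives $\omega(\mathcal F)\le C$. By (12), every $\varepsilon$-DP algorithm has an expected error of at most $Ce^{\varepsilon/2}/\sqrt n$.

**Example 2 (Polynomial entropy).** Consider a classification problem where $\log M(r)$ is of order $r^{-p}$ as $r\to0$. As $n\varepsilon^2\to\infty$ with $\varepsilon\le1$, the radius $r_\star$ is of order $(n\varepsilon^2)^{-1/(1+p)}$. Since $\|f-f'\|_2^2\le2\|f-f'\|_1$, Dudley's entropy integral shows that $\omega(\mathcal T)$ is bounded if $p<1$ and is $O(r_\star^{(1-p)/2})$ if $p>1$. By Theorem 2, $\Gamma_{n,\varepsilon}$ is of order
$$n^{-1/2}\ \text{ if }p<1,\qquad\varepsilon\,(n\varepsilon^2)^{-1/(1+p)}\ \text{ if }p>1,$$
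with constants that depend on the class.

## 6 Further Bibliography

**Privacy and generalization.** The bounds of order $\varepsilon$ are due to Dwork et al. [3] and Bassily et al. [4], and the latter showed that they are tight for a worst-case problem. Feldman and Steinke [6] replaced the range of the loss by its mean absolute deviation. This is the origin of the $L_1$ term in $K_{n,\varepsilon}$. The study of the data distribution conditioned on a private output follows [3, 5, 15]. What Lemma 1 adds is that the shift is sub-Gaussian with respect to the $L_2$ norm. The vanishing bounds of [7], recently sharpened in [8], need a finite alphabet. Gaussian widths also appear in lower bounds for private query release [16], which concern accuracy rather than overfitting.

**Empirical processes.** Without privacy, the decomposition theorem of Talagrand and of Bednorz and Martynek [17, 18] splits a class into a chaining part and a remainder. The remainder is measured by an expected supremum of *empirical* $L_1$ norms. Under privacy, that term is replaced by $\varepsilon$ times a *population* $L_1$ norm. The multiscale clipping in Section 4.3 follows ideas from the proofs of the Bernoulli theorem [19, 20]. Chained information-theoretic bounds [21, 22] also combine geometry and dependence, but they assume sub-Gaussian increments.

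**Fixed distributions.** Benedek and Itai [23] showed that finite $L_1$ covers characterize when *some* algorithm learns a concept class under a fixed distribution. By Theorem 4, the same condition on the loss class characterizes when *every* private algorithm generalizes.

## 7 Discussion and Future Work

We characterized the problems on which a fixed privacy parameter guarantees a vanishing generalization error, and those on which it guarantees the rate $1/\sqrt n$. For classification with $\varepsilon\le1$, we determined the worst-case error up to universal constants.

Two quantitative questions remain open. First, we do not know whether the logarithm in Theorem 3 is necessary. It appears because each of our Gibbs algorithms overfits at a single scale, and removing it would require one private algorithm that overfits at all scales at once. Second, the criteria in Theorem 4 hold for all $\varepsilon$, but our bounds do not determine how the error grows with $\varepsilon$ once $\varepsilon>1$.

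## Appendix A: Proof of the Lower Bound in (11)

We may assume that $\varepsilon\le1$. Fix $n$ and $0<r<\chi$.

**Orthogonal scores.** For a finite $\sigma$-field $\mathcal A$ on $\mathcal Z$, the functions $\mathbb E[f\mid\mathcal A]$ with $f\in\mathcal F$ form a bounded subset of a finite-dimensional space. Since $r<\chi$, some $f\in\mathcal F$ satisfies $\|f-\mathbb E[f\mid\mathcal A]\|_1>r$.

Starting from the trivial $\sigma$-field $\mathcal A_1$, choose such an $f_k$ for $\mathcal A_k$ and set
$$b_k:=\mathrm{sign}(f_k-\mathbb E[f_k\mid\mathcal A_k]),\qquad h_k:=b_k-\mathbb E[b_k\mid\mathcal A_k].$$
Let $\mathcal A_{k+1}$ be generated by $\mathcal A_k$ and $b_k$. The functions $h_k$ are martingale differences, so they are centered and orthogonal. Moreover, $\langle f_k,h_k\rangle>r$, and we choose versions with $|h_k|\le2$ everywhere.

**The algorithm.** Let $t=\varepsilon/10$. For $k\le M$ and $\tau=\pm1$, define
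$$\Lambda_{k,\tau}:=\prod_{i=1}^n\big(1+\tau th_k(Z_i)\big),\qquad\bar\Lambda:=\frac1{2M}\sum_{k,\tau}\Lambda_{k,\tau}.$$
Select $(k,\tau)$ with probability $\Lambda_{k,\tau}/(2M\bar\Lambda)$, and return a hypothesis with centered loss $f_{k,\tau}$, where $f_{k,1}:=f_k$ and $f_{k,-1}:=f_1$. Changing one instance changes each weight by a factor of at most $(1+\varepsilon/5)/(1-\varepsilon/5)\le e^{\varepsilon/2}$. Hence, the algorithm is $\varepsilon$-DP.

**Its error.** By symmetry, the expected generalization error is
$$\frac1{2M}\sum_{k,\tau}\mathbb E\Big[\frac{\Lambda_{k,\tau}f_{k,\tau}(Z_1)}{\bar\Lambda}\Big].$$
If $\bar\Lambda$ is replaced by $1$, this becomes
$$\frac t{2M}\sum_k\langle f_k-f_1,h_k\rangle\ge\frac{tr}2-\frac t2\Big\langle f_1,\frac1M\sum_kh_k\Big\rangle.$$
The last term vanishes as $M\to\infty$, because the average of the $h_k$ is bounded by $2$ and tends to zero in $L_2$.

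It remains to bound the cost of the replacement. Condition on $Z_1=z$. By orthogonality, the variables $(\Lambda_{k,1}+\Lambda_{k,-1})/2-1$ are centered and uncorrelated, and they are bounded by $2^n$. Thus, $\mathbb E[|\bar\Lambda-1|\mid Z_1=z]\le2^n/\sqrt M$ for every $z$. Since $\Lambda_{k,\tau}/\bar\Lambda\le2^n$, the replacement changes the error by at most $4^n\sup_{f\in\mathcal F}\|f\|_1/\sqrt M$.

Letting $M\to\infty$ and then $r\uparrow\chi$ gives $\Gamma_{n,\varepsilon}\ge\varepsilon\chi/20$. ∎
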